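# Poles, Tails and Super-Efficiency: The Marginal Prior of Adaptive Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the marginal prior that the stationary Dynamic Shrinkage Process (DSP) places on the increments of a log-variance. Cho and Matteson bounded this prior for the dynamic horseshoe with autoregressive coefficient $|\phi|=1/2$ and found a logarithmic pole. We give two-sided bounds for all parameter values, with optimal universal constants $1/e$ and $1/\sqrt2$. We then show that the logarithmic pole does not survive the Beta prior on $\phi$ used in practice. Under the default prior, the density is asymptotic to an explicit multiple of $|x|^{-1}|\log|x||^{-5}$ at both zero and infinity. We extend the analysis from one increment to the whole path, uniformly in its length. This yields the Kullback–Leibler risk of the Adaptive Stochastic Volatility (ASV) model under constant volatility to within an additive constant, and identifies exactly when learning $\phi$ lowers its leading term.

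## 1 Introduction

The variance of a time series often stays level for long periods and then moves abruptly. The ASV model of Cho and Matteson (2024) accommodates both behaviors by giving the differences of the log-variance the DSP prior of Kowal et al. (2019). The mass of this prior near zero governs how strongly quiet periods are smoothed, and its tails govern how easily a jump is admitted.

Most theory for DSP conditions on neighboring scales. This is the case in Kowal et al. (2019), who examine the stationary law by simulation, and in the concentration results of Mascaretti and Kowal (2026) for graphs. The marginal prior is known when $\phi=0$ (Carvalho et al., 2010; Cadonna et al., 2020), and Knaus and Frühwirth-Schnatter (2023) construct a different process in order to retain that marginal. The closest work to ours is Theorem 3 of Cho and Matteson (2024), which gives horseshoe-type bounds for the dynamic horseshoe at $|\phi|=1/2$.

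That theorem leaves three questions open. First, its proof uses a logistic stationary law that is special to $|\phi|=1/2$. Second, it holds the hyperparameters fixed, whereas ASV assigns them priors. Third, it concerns one increment, so the super-efficiency that it suggests is not established for the time-series model.

We answer all three. Theorems 1 and 2 treat all fixed parameters and characterize the hyperpriors that preserve a logarithmic pole. Theorem 3 gives the exact pole and tail under a Beta prior on $\phi$. Theorems 4 and 5 give matching upper and lower bounds for the joint prior and for the predictive risk.

Several ideas come from earlier work. Theorem 1 combines saddlepoint tilting (Daniels, 1954; Jensen, 1995) with geometric inequalities of Fradelizi (1999) and Tang (2024). Poles like that in Theorem 3 have been designed for static priors by Schmidt and Makalic (2018) and Womack and Yang (2019), and the latter derive risk upper bounds from them. Heavy tails caused by prior mass near a unit root are familiar from random-coefficient autoregressions (Granger, 1980; Pilipauskaitė and Surgailis, 2014). Bounding risk from above by prior mass follows Clarke and Barron (1990).

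Section 2 studies a single increment, and Section 3 studies the path and the risk. Complete proofs are in Appendix A.

## 2 Methodology

### 2.1 The Adaptive Stochastic Volatility Model

Let $G_p$ denote a Gamma$(p,1)$ variable. For $a,b>0$, the distribution $Z(a,b,0,1)$ is that of $\log G_a-\log G_b$ with independent terms. Its mean and variance are
$$m=\psi(a)-\psi(b),\qquad \sigma^2=\psi'(a)+\psi'(b),$$
where $\psi$ is the digamma function. Take $\eta_t\stackrel{iid}{\sim}Z(a,b,0,1)$, independent of $(\mu,\phi)$, with $|\phi|<1$. The stationary DSP prior on the $k$th differences of the log-variance $h_t$ is
$$z_t=\sum_{\ell\ge0}\phi^\ell\eta_{t-\ell},\qquad v_t=\mu+z_t,\qquad \Delta^kh_t=\omega_t,\qquad [\omega_t\mid \boldsymbol v]\stackrel{ind}{\sim}N(0,e^{v_t}).\tag{1}$$
The choice $a=b=1/2$ is the dynamic horseshoe. Write $f$ for the density of $\omega_t$, and $f_{HS}$ for the horseshoe density, which is the case $a=b=1/2$, $\mu=\phi=0$.

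For $a=b=1/2$, $\mu=0$ and $|\phi|=1/2$, Cho and Matteson prove
$$K_L\log(1+4/x^2)<f(x)<K_U\log(1+2/x^2),\qquad x\ne0,\tag{2}$$
with $K_L=1/(8\sqrt{2\pi})$ and $K_U=1/(2\sqrt{2\pi})$.

### 2.2 The Marginal Prior with Fixed Hyperparameters

For fixed $(\mu,\phi)$, the cumulant generating function of $\omega_t^*=\log\omega_t^2$ is
$$\Lambda(s)=(\mu+\log2)s+\log\frac{\Gamma(1/2+s)}{\Gamma(1/2)}+\sum_{\ell\ge0}\log\frac{\Gamma(a+\phi^\ell s)\Gamma(b-\phi^\ell s)}{\Gamma(a)\Gamma(b)}.$$
Put $\phi_-=\max(-\phi,0)$, and read division by zero as $\infty$. The domain of $\Lambda$ is $(-s_-,s_+)$, where
$$s_-=\min(1/2,\ a,\ b/\phi_-),\qquad s_+=\min(b,\ a/\phi_-).$$
Let $d_\pm$ count the entries that attain each minimum. Then $e^\Lambda$ has a pole of order $d_\pm$ at $\pm s_\pm$, with leading coefficient
$$A_\pm=\lim_{s\to\pm s_\pm}(s_\pm\mp s)^{d_\pm}e^{\Lambda(s)}\in(0,\infty).$$

**Theorem 1.** *Fix any $a,b>0$, $\mu\in\mathbb R$ and $|\phi|<1$. For $x\ne0$, let $s$ be the unique solution of $\Lambda'(s)=\log x^2$, and put $F(x)=e^{\Lambda(s)}|x|^{-2s-1}/\sqrt{\Lambda''(s)}$. Then*
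$$\frac1e\,F(x)\le f(x)\le\frac1{\sqrt2}\,F(x),$$
*and neither constant can be improved over this family. Moreover,*
$$f(x)\sim\frac{A_-}{\Gamma(d_-)}|x|^{2s_--1}|\log x^2|^{d_--1}\quad(x\to0),$$
$$f(x)\sim\frac{A_+}{\Gamma(d_+)}|x|^{-2s_+-1}(\log x^2)^{d_+-1}\quad(|x|\to\infty).$$

*Proof.* Every exponential tilt of $\omega_t^*$ is, after centering, a weighted sum of centered exponential variables. The density of such a sum at zero obeys sharp bounds. See Appendix A.1. ∎

The two sides of (2) differ by a factor greater than 2 at every $x$. In Theorem 1 the factor is $e/\sqrt2<1.93$, for every $x$ and all parameters. The theorem also shows that $f$ is unbounded exactly when $a\le1/2$ or $b\le\phi_-/2$. For related tail formulas for moving averages, see Rootzén (1986).

For the dynamic horseshoe, the elementary form (2) also extends to every $\phi$. Define
$$M_L(\phi)=\int_{\mathbb R}\prod_{\ell\ge0}\operatorname{sech}(\pi\phi^\ell u)\,du,\qquad M_U(\phi)=\prod_{\ell\ge1}\sec(\pi\phi^\ell/2).$$

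**Theorem 2.** *Let $a=b=1/2$.*

*(i) For $\mu=0$ and any fixed $|\phi|<1$, we have $M_Lf_{HS}\le f\le M_Uf_{HS}$. Hence (2) holds with $K_L=M_L/(2\sqrt{2\pi^3})$ and $K_U=M_U/\sqrt{2\pi^3}$.*

*(ii) Under any prior on $(\mu,\phi)$,*
$$\lim_{x\to0}\frac{f(x)}{f_{HS}(x)}=\mathbb E\{e^{-\mu/2}M_U(\phi)\}\in(0,\infty].$$
*The pole is therefore logarithmic if and only if this expectation is finite.*

*Proof.* We compare the density of $v_t$ with that of $\eta_t$. See Appendix A.2. ∎

At $|\phi|=1/2$ we have $M_L=\pi/4$ and $M_U=\pi/2$, which recovers the constants of Cho and Matteson.

### 2.3 The Marginal Prior with Random Hyperparameters

Since $\log\sec u\ge u^2/2$ for $|u|<\pi/2$, we have $M_U(\phi)\ge\exp[\pi^2\phi^2/\{8(1-\phi^2)\}]$. The expectation in Theorem 2(ii) is thus infinite under every prior of the form
$$(\phi+1)/2\sim\mathrm{Beta}(\alpha,\beta).\tag{3}$$
Cho and Matteson use $(\alpha,\beta)=(10,2)$ in their main text and $(1/2,1/2)$ in their Appendix B. The next result gives what replaces (2). Put
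$$Q(\gamma)=\frac{(\sigma^2/2)^\gamma\,\Gamma(\gamma+1/2)}{\sqrt\pi\,\mathrm B(\alpha,\beta)}.$$

**Theorem 3.** *Let $a,b,\alpha,\beta>0$ and assume (3). Let $\mu$ be independent of $\phi$, with $\mathbb Ee^{c|\mu|}<\infty$ for some $c>0$. Write $w=\log x^2$. As $x\to0$ or $|x|\to\infty$,*
$$|x|f(x)\sim\frac{Q(\alpha)}{|w|^{2\alpha+1}}+\begin{cases}Q(\beta)\,|w|^{-2\beta-1},&m=0,\\[2pt] (|m|/2)^\beta\,\mathrm B(\alpha,\beta)^{-1}|w|^{-\beta-1},&mw>0,\\[2pt] 0,&mw<0.\end{cases}$$

*Proof.* The leading contributions come from $\phi$ near $\pm1$, where a local central limit theorem applies. Log-concavity justifies the integration over $\phi$. See Appendix A.3. ∎

The condition on $\mu$ covers constants, normal priors and $Z$ priors. For the default ASV specification, $m=0$, $\sigma^2=\pi^2$ and $(\alpha,\beta)=(10,2)$, so
$$f(x)\sim\frac{165\,\pi^4}{256\,|x|\,\big|\log|x|\big|^5}\qquad\text{as }x\to0\text{ and as }|x|\to\infty.$$
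This pole exceeds every integrable power of $|x|$, and $\omega_t$ has no absolute moment of any positive order. The leading term does not involve the prior on $\mu$.

## 3 Joint Shrinkage and Predictive Risk

Throughout this section, $a=b=1/2$ and $\mu\sim Z(1/2,1/2,0,1)$ independently of $\phi$, as in ASV. We compare a *learned* $\phi$, which follows (3) with $\alpha\ge\beta$, against a *fixed* $\phi\in(-1,1)$. Fixing $\phi=0$ gives the horseshoe with a half-Cauchy global scale.

Write $\Pi$ for the prior. The path analogue of the mass near the pole is
$$\Pi_T(r)=\Pi\Big(\max_{t\le T}|\omega_1+\dots+\omega_t|\le r\Big).$$

**Theorem 4.** *There are constants $c,C>0$, depending only on $(\alpha,\beta)$ or on the fixed $\phi$, such that the following hold for all $T\ge1$ and $0<r\le1$. If $\phi$ is learned,*
$$c\Big\{\frac1{(T+\log^2r)^{\beta}}+\frac rT\Big\}\le\Pi_T(r)\le C\Big\{\frac1{(T+\log^2r)^{\beta}}+\frac rT\Big\}.$$
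*If $\phi$ is fixed, $\;cr/T\le\Pi_T(r)\le C(1+|\log r|)^3r/T$.*

*Proof.* A flat path can arise from $\phi$ near one or from a small global scale, and these give the two terms. A bound on $\max_tz_t$ that is uniform in $\phi$ gives the converse. See Appendix A.4. ∎

Now observe
$$[y_{t,i}\mid\boldsymbol h]\stackrel{ind}{\sim}N(0,e^{h_t}),\qquad 1\le t\le T,\quad 1\le i\le n.$$
The case $n=1$ is the ASV likelihood, and $n>1$ allows several observations per period. Let (1) hold for $t>k$. Give $(h_1,\dots,h_k)$ an independent prior with a bounded, continuous, positive density.

Suppose the true log-variance $h_t^0$ is constant or, more generally, a fixed polynomial in $t$ of degree below $k$. Let $P_0$ be the true law of the data and $P_\Pi$ their prior predictive law. By the chain rule,
$$R_{n,T}=\mathrm{KL}(P_0\,\|\,P_\Pi)$$
is the cumulative Kullback–Leibler risk of the one-step Bayesian forecasts. Divided by the sample size, it is the criterion by which Carvalho et al. (2010) measure super-efficiency.

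**Theorem 5.** *Fix $k\ge1$. If $\phi$ is learned, then uniformly in $n\ge1$ and $T>k$,*
$$R_{n,T}=\frac k2\log(nT^k)+\min\Big\{\beta\log(T+\log^2n),\ \frac12\log(nT^{2k+1})\Big\}+O(1).$$
*If $\phi$ is fixed, then uniformly over the same range,*
$$R_{n,T}=\frac k2\log(nT^k)+\frac12\log(nT^{2k+1})+O\{\log\log(3nT)\}.$$

*Proof.* Theorem 4 gives the upper bound. The lower bound uses a cumulative sum of the log sample variances. See Appendix A.5. ∎

The first term is the cost of learning the $k$ initial values. The remainder is the cost of not knowing that $\Delta^kh^0=0$, and its leading term is as follows.

| Regime | Fixed $\phi$ | Learned $\phi$ |
|---|---|---|
| $n=1,\ T\to\infty$ | $(k+\tfrac12)\log T$ | $\min(\beta,k+\tfrac12)\log T$ |
| $T$ fixed, $n\to\infty$ | $\tfrac12\log n$ | $2\beta\log\log n$ |

For a single series, learning $\phi$ improves the leading term if and only if $\beta<k+1/2$. The Beta$(1/2,1/2)$ prior does so for every $k$. The Beta$(10,2)$ prior does so for $k\ge2$, but not for $k=1$.

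## 4 Conclusion

The horseshoe-type bounds for the dynamic horseshoe hold at every fixed $\phi$, but the upper bound fails under every Beta prior (3). The fully Bayesian prior has a much stronger pole and much heavier tails. Its effect on forecasting a stable variance is governed by the prior mass near $\phi=1$, with a threshold at $\beta=k+1/2$.

Like (2), our theorems concern the stationary process. The sampler of Cho and Matteson instead starts from $v_1=\mu+\eta_1$ and ties $h_1$ to $v_1$. When $a=b$, Theorem 3 holds for that start as well, provided $t/\log^2|x|\to\infty$ (Appendix A.3). We do not claim Theorems 4 and 5 for that start, and Theorem 5 does not cover a true variance with change points.

## References

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.

Cadonna, A., Frühwirth-Schnatter, S. and Knaus, P. (2020). Triple the gamma. *Econometrics* 8.

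Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97.

Cho, J. B. and Matteson, D. S. (2024). Smoothing variances across time: Adaptive stochastic volatility. arXiv:2408.11315.

Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* 36.

Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* 4.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.* 25.

Fradelizi, M. (1999). Hyperplane sections of convex bodies in isotropic position. *Beiträge Algebra Geom.* 40.

Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic models. *J. Econometrics* 14.

Jensen, J. L. (1995). *Saddlepoint Approximations.* Oxford University Press.

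Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* 44.

Knaus, P. and Frühwirth-Schnatter, S. (2023). The dynamic triple gamma prior as a shrinkage process prior for time-varying parameter models. arXiv:2312.10487.

Kowal, D. R., Matteson, D. S. and Ruppert, D. (2019). Dynamic shrinkage processes. *J. R. Stat. Soc. B* 81.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society.

Mascaretti, A. and Kowal, D. R. (2026). Graph-dependent shrinkage priors for Bayesian trend filtering. arXiv:2608.23802.

Pilipauskaitė, V. and Surgailis, D. (2014). Joint temporal and contemporaneous aggregation of random-coefficient AR(1) processes. *Stochastic Process. Appl.* 124.

Rootzén, H. (1986). Extreme value theory for moving average processes. *Ann. Probab.* 14.

Schmidt, D. F. and Makalic, E. (2018). Log-scale shrinkage priors and adaptive Bayesian global-local shrinkage estimation. arXiv:1801.02321.

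Tang, C. (2024). Simplex slicing: an asymptotically-sharp lower bound. *Adv. Math.* 451; arXiv:2403.13224.

Womack, A. and Yang, Z. (2019). Heavy tailed horseshoe priors. arXiv:1903.00928.

## A Proofs of Theorems

The positive constants $c,C$ may change from line to line. We use four known facts.

**(F1)** A log-concave density $g$ with mean $M$ and standard deviation $S$ satisfies $Sg(M)\le1/\sqrt2$ (Fradelizi, 1999, Theorem 8). It also satisfies $g(x)\le CS^{-1}e^{-c|x-M|/S}$ with absolute constants (see Kim and Samworth, 2016).

**(F2)** Convolution preserves log-concavity. If log-concave laws converge weakly to a law with a density, the limit is log-concave and the densities converge almost everywhere (Cule and Samworth, 2010, Proposition 2). By concavity of their logarithms, the convergence is locally uniform in the interior of the limiting support.

**(F3)** If $E_1,\dots,E_J$ are independent standard exponential variables and $\sum u_j^2=1$, the density of $\sum u_j(E_j-1)$ at zero is at least $1/e$ (Tang, 2024, Theorem 3).

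**(F4)** Let $U$ be a function of finitely many iid log-concave variables that is 1-Lipschitz in the Euclidean norm. Then $\mathrm P(|U-\mathbb EU|>u)\le Ce^{-cu}$, with constants depending only on their common law. This follows from the Poincaré inequality (Bobkov, 1999) and its tensorization (Ledoux, 2001, Chapters 3 and 5).

Each $\log G_p$ is log-concave. By (F2), so are $z_t$ and $\omega_t^*$ given $(\mu,\phi)$. The density $q$ of $\omega_t^*$ is bounded, continuous and positive, and $|x|f(x)=q(\log x^2)$. We write $\varepsilon=1-|\phi|$.

### A.1 Theorem 1

The function $\Lambda$ is strictly convex and diverges at both ends of its bounded domain, so $\Lambda'$ is a bijection onto $\mathbb R$. Let $X_s$ have density $q_s(w)=e^{sw-\Lambda(s)}q(w)$. Its mean is $\Lambda'(s)$ and its variance is $\Lambda''(s)$. At $w=\log x^2=\Lambda'(s)$,
$$f(x)/F(x)=\sqrt{\Lambda''(s)}\,q_s(w).\tag{4}$$
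The upper bound is now (F1).

Comparing moment generating functions gives
$$X_s\stackrel d=\mu+\log2+\log G_{1/2+s}+\sum_{\ell\ge0}\phi^\ell\big(\log G_{a+\phi^\ell s}-\log G_{b-\phi^\ell s}\big),$$
with independent Gamma variables. The Weierstrass product for $\Gamma$ gives
$$\log G_p-\psi(p)\stackrel d=-\sum_{j\ge0}\frac{E_j-1}{p+j}.$$
Thus $X_s-\Lambda'(s)$ has the law of an $L^2$-convergent series $\sum_ju_j(E_j-1)$. Apply (F3) to the standardized partial sums and pass to the limit by (F2). This shows that (4) is at least $1/e$.

For the right tail, put $d=d_+$ and $u=s_+-s\downarrow0$. The function $\Lambda(s)+d\log u$ extends analytically across $s_+$. Hence $uw\to d$ and $u^2\Lambda''(s)\to d$. For $\theta<1$,
$$\mathbb Ee^{\theta uX_s}=e^{\Lambda(s+\theta u)-\Lambda(s)}\to(1-\theta)^{-d},$$
so $uX_s$ converges in law to $G_d$. By (F2), $q_s(w)/u\to d^{d-1}e^{-d}/\Gamma(d)$. Therefore
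$$q(w)=e^{\Lambda(s)-s_+w+uw}q_s(w)\sim\frac{A_+}{\Gamma(d)}\Big(\frac du\Big)^{d-1}e^{-s_+w}\sim\frac{A_+}{\Gamma(d)}w^{d-1}e^{-s_+w}.$$
The same argument applied to $-\omega_t^*$ gives the behavior as $x\to0$.

When $d_+=1$, these limits show that (4) tends to $1/e$ as $|x|\to\infty$. For the upper constant, take $\mu=\phi=s=0$ and $a=b\to0$. Then $a(\omega_t^*-\mathbb E\omega_t^*)$ converges in law to the Laplace density $e^{-|w|}/2$, and $a^2\Lambda''(0)\to2$. By (F2), (4) tends to $1/\sqrt2$. ∎

### A.2 Theorem 2

The density of $\eta_t$ is $p_0(v)=\{2\pi\cosh(v/2)\}^{-1}$. Write $v_t=\eta_t+W$, where $W=\mu+\phi z_{t-1}$ is independent of $\eta_t$. The density of $v_t$ is then $\varrho p_0$, with
$$\varrho(v)=\mathbb E\frac{\cosh(v/2)}{\cosh\{(v-W)/2\}}.$$

(i) Here $W$ is symmetric. Averaging over its sign gives
$$\varrho(v)=\mathbb E\frac{\cosh^2(v/2)\cosh(W/2)}{\cosh^2(v/2)+\sinh^2(W/2)}.$$
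This is nondecreasing in $|v|$, so $\varrho(0)\le\varrho(v)\le\mathbb E\cosh(W/2)$. Since $\mathbb Ee^{s\eta_t}=\sec(\pi s)$, the right side equals $M_U$, and Fourier inversion gives $\varrho(0)=M_L$. Integrating against the $N(0,e^v)$ density proves the comparison with $f_{HS}$.

Theorem 1 of Carvalho et al. (2010) states that $f_{HS}$ satisfies (2) with $K_U=2K_L=(2\pi^3)^{-1/2}$. This gives the stated constants. For later use, the same comparison shows that
$$\text{given }\phi,\text{ the density of }z_t\text{ is at most }\pi^{-1}M_U(\phi)e^{-|z|/2}.\tag{5}$$

(ii) For $v\le0$, the integrand defining $\varrho(v)$ is at most $2e^{-W/2}$, and it tends to $e^{-W/2}$ as $v\to-\infty$. Thus
$$\varrho(v)\to\mathbb Ee^{-W/2}=\mathbb E\{e^{-\mu/2}M_U(\phi)\},$$
by dominated convergence if the limit is finite and by Fatou's lemma otherwise. For any $M$, the region $v>-M$ contributes at most $e^{M/2}$ to each of $f(x)$ and $f_{HS}(x)$. Since $f_{HS}(x)\to\infty$ as $x\to0$, the ratio $f/f_{HS}$ has the same limit as $\varrho$. ∎

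### A.3 Theorem 3

First take $\mu=0$. Given $\phi$, the variable $\omega_t^*$ has density $q_\phi$, with mean and variance
$$m_\phi=\frac m{1-\phi}+\mathbb E\log\chi_1^2,\qquad S^2=\frac{\sigma^2}{1-\phi^2}+\frac{\pi^2}2.$$
As $|\phi|\to1$, the weights $\phi^\ell/S$ tend to zero uniformly in $\ell$. By Lindeberg's theorem and (F2), $Sq_\phi(m_\phi+Su)$ converges to the standard normal density, locally uniformly in $u$.

We treat $\phi>0$ and $\phi<0$ separately, putting $\gamma=\beta$ and $\gamma=\alpha$ respectively. On each half, the density of $\varepsilon$ is at most $C\varepsilon^{\gamma-1}$. It is asymptotic to $2^{-\gamma}\varepsilon^{\gamma-1}/\mathrm B(\alpha,\beta)$ as $\varepsilon\to0$.

*Case 1: $\phi<0$, or $\phi>0$ and $m=0$.* Here $m_\phi$ is bounded and $c\le S^2\le C/\varepsilon$. By (F1),
$$|w|q_\phi(w)\le C\frac{|w|}Se^{-c|w|/S}\le Ce^{-c\sqrt\varepsilon|w|}.$$
Substitute $\varepsilon=u/w^2$. For fixed $u>0$ we have $S/|w|\to\sigma/\sqrt{2u}$, and so
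$$|w|q_\phi(w)\to\sqrt{u/(\pi\sigma^2)}\,e^{-u/\sigma^2}.$$
The function $Cu^{\gamma-1}e^{-c\sqrt u}$ dominates the rescaled integrand. The contribution of this half to $q(w)$ is therefore asymptotic to
$$\frac{2^{-\gamma}|w|^{-2\gamma-1}}{\mathrm B(\alpha,\beta)\sqrt{\pi\sigma^2}}\int_0^\infty u^{\gamma-1/2}e^{-u/\sigma^2}du=Q(\gamma)|w|^{-2\gamma-1}.$$

*Case 2: $\phi>0$ and $m\ne0$.* Put $\zeta=|m|/\varepsilon>|m|$. Its density $g$ on this half satisfies
$$g(\zeta)\le C\zeta^{-\beta-1},\qquad g(\zeta)\sim(|m|/2)^\beta\,\mathrm B(\alpha,\beta)^{-1}\zeta^{-\beta-1}\quad(\zeta\to\infty).$$
Also $m_\phi=\operatorname{sign}(m)\zeta+O(1)$, $c\zeta\le S^2\le C\zeta$, and $S^2/\zeta\to\sigma^2/(2|m|)$.

If $mw<0$ or $\big|\zeta-|w|\big|>|w|/2$, then $|w-m_\phi|/S\ge c\sqrt{|w|}$ for large $|w|$. By (F1), these values contribute $O(e^{-c\sqrt{|w|}})$.

On the remaining range, substitute $\zeta=|w|+u\sqrt{|w|}$. The ratio $g(\zeta)/g(|w|)$ is bounded and tends to one. The function $\sqrt{|w|}\,q_\phi(w)$ is at most $Ce^{-c|u|}$ and tends to the $N(0,\sigma^2/(2|m|))$ density at $u$. So for $mw>0$ the contribution is asymptotic to $g(|w|)$.

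Adding the two halves proves the theorem for $\mu=0$. For general $\mu$, the density of $\omega_t^*$ is $\mathbb Eq(w-\mu)$. On $\{|\mu|\le|w|/2\}$, the ratio $q(w-\mu)/q(w)$ is bounded and tends to one. The complement has exponentially small probability, and $q$ is bounded. Hence $\mathbb Eq(w-\mu)\sim q(w)$. ∎

If $m=0$ and the process starts from $v_1=\mu+\eta_1$, the first term of $S^2$ is multiplied by $1-\phi^{2t}$. The domination in Case 1 is unchanged. When $t/w^2\to\infty$, this factor tends to one for each fixed $u$, so the limit is also unchanged.

### A.4 Theorem 4

Given $\phi$, the variable $\sqrt\varepsilon z_0$ is symmetric and log-concave, with variance $\pi^2/(1+|\phi|)$. By (F1), there are absolute constants, with $0<c_0\le1$, such that for $x\ge0$,
$$\mathrm P(z_0\le-c_0/\sqrt\varepsilon\mid\phi)\ge\tfrac14,\qquad \mathrm P(z_0\le-x\mid\phi)\le Ce^{-c\sqrt\varepsilon x}.\tag{6}$$
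Put $Z_N=\max_{1\le t\le N}z_t$.

**Lemma 1.** *With absolute constants, for all $|\phi|<1$, $N\ge1$ and $x\ge0$,*
$$\mathrm P(Z_N\le x\mid\phi)\le Ce^{-c\sqrt{\varepsilon N}}+\exp(-cNe^{-x/2}).$$

*Proof.* Condition on $\phi$, and let $\varsigma$ be its sign, with $\varsigma=1$ if $\phi=0$. Define
$$U=\frac1N\sum_{t=1}^N\min\{1,\max(\varsigma\sqrt\varepsilon z_{t-1},0)\}.$$
By (6) and symmetry, $\mathbb EU\ge c_0/4$. The map $\boldsymbol\eta\mapsto\boldsymbol z$ has $\ell^2$ operator norm at most $1/\varepsilon$, so $U$ is $(\varepsilon N)^{-1/2}$-Lipschitz in $\boldsymbol\eta$. Apply (F4) with the moving averages truncated, and let the truncation point tend to infinity. This gives
$$\mathrm P(U<c_0/8)\le Ce^{-c\sqrt{\varepsilon N}}.$$

Let $I_t=\mathbf 1\{\phi z_{t-1}\ge0\}$ and $p=\mathrm P(\eta_t\le x)$. Since $I_t$ depends only on earlier innovations,
$$\mathbb E\prod_{t=1}^N\big(1-I_t+I_t\,p^{-1}\mathbf 1\{\eta_t\le x\}\big)=1.$$
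We have $\sum I_t\ge NU$, and $I_t=1$ implies $\eta_t\le z_t$. So on $\{Z_N\le x,\ U\ge c_0/8\}$ the product is at least $p^{-c_0N/8}$, and this event has probability at most $p^{c_0N/8}$. Finally, $1-p=(2/\pi)\arctan(e^{-x/2})\ge e^{-x/2}/2$. ∎

For $0<r\le1$, put $L=\log(1/r^2)$ and
$$\Psi_N(r)=\begin{cases}(N+L^2)^{-\beta}+r/N,&\phi\text{ learned},\\ (1+L)^3r/N,&\phi\text{ fixed}.\end{cases}$$

**Lemma 2.** *Let $u\ge1$.*

*(a) $\Pi(|\omega_t|\le ur)\le Cu\Psi_1(r)$.*

*(b) Suppose that, given $\boldsymbol v$, the variables $\Omega_1,\Omega_2$ are independent centered Gaussians with variances at least $e^{V_1},e^{V_2}$. Here each $V_j$ is the maximum of $v_t$ over a fixed block of $N$ consecutive times. Then*
$$\Pi(|\Omega_1|\le ur,\ |\Omega_2|\le ur)\le Cu\Psi_N(r).$$

*Proof.* (a) The density $f$ is nonincreasing in $|x|$, so it suffices to take $u=1$ and bound $\mathrm P(\omega_t^*\le-L)$. For learned $\phi$, Theorem 3 and $\alpha\ge\beta$ give the bound $C(1+L)^{-2\beta}$. For fixed $\phi$ and $0\le s<1/2$,
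$$\mathbb Ee^{-s\omega_t^*}\le C\,\Gamma(1/2-s)\sec^2(\pi s)\le C(1/2-s)^{-3}.$$
Markov's inequality with $s=1/2-1/(2+L)$ gives $C(1+L)^3r$.

(b) Given $\boldsymbol v$, the probability is at most $\prod_j\min(1,ure^{-V_j/2})$. By Cauchy–Schwarz and stationarity, its expectation is at most $\mathbb E\min(1,u^2r^2e^{-\mu-Z_N})$. The density of $\mu$ is at most $e^{\mu/2}/\pi$, and
$$\int_{\mathbb R}\min(1,Ae^{-x})\,e^{x/2}dx=4\sqrt A,\qquad A>0.\tag{7}$$
Integrating out $\mu$ therefore bounds the probability by $(4u/\pi)\,\mathbb EH(\phi)$, where
$$H(\phi)=\mathbb E\{\min(1,re^{-Z_N/2})\mid\phi\}=\frac r2\int_{-L}^\infty e^{-x/2}\,\mathrm P(Z_N\le x\mid\phi)\,dx.$$

Lemma 1 gives $\mathrm P(Z_N\le0\mid\phi)\le Ce^{-c\sqrt{\varepsilon N}}$. Split the integral at $-L/2$ and $0$. By (6) and Lemma 1, the three pieces are at most
$$C\min\big(e^{-c\sqrt\varepsilon L},e^{-c\sqrt{\varepsilon N}}\big),\qquad Ce^{-L/4}e^{-c\sqrt{\varepsilon N}},\qquad Cr\big(e^{-c\sqrt{\varepsilon N}}+1/N\big).$$
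Consequently, with absolute constants,
$$H(\phi)\le C\exp\{-c\sqrt{\varepsilon(N+L^2)}\}+Cr/N.\tag{8}$$

For learned $\phi$, the density of $\varepsilon$ is at most $C\varepsilon^{\beta-1}$. Integrating (8) gives $C\Psi_N(r)$.

For fixed $\phi$, take a large constant $K=K(\phi)$. If $N\ge K(1+L)^2$, the right side of (8) is at most $Cr/N$. Otherwise, (5) gives $\mathrm P(Z_N\le x)\le C\min(1,e^{x/2})$, and so $H\le C(1+L)r\le C(1+L)^3r/N$. ∎

*Upper bounds in Theorem 4.* For $T=1$, use Lemma 2(a). For $T\ge2$, take two disjoint blocks of length $\lfloor T/2\rfloor$. Let $\Omega_j$ be the increment at the first maximizer of $v_t$ in block $j$. The event defining $\Pi_T(r)$ forces $|\Omega_j|\le2r$, so Lemma 2(b) applies.

*Lower bounds in Theorem 4.* Kolmogorov's inequality, applied given $\boldsymbol v$, shows that
$$\Pi_T(r)\ge\tfrac12\Pi(\mathcal E),\qquad\mathcal E=\Big\{\sum_{t=1}^Te^{v_t}\le r^2/2\Big\}.$$

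First restrict to $|\phi|\le1/2$ if $\phi$ is learned, and otherwise use the fixed value. By (5) and (7), for a large constant $K$,
$$\mathrm P\Big(\sum_{t=1}^Te^{z_t}>KT^2\Bigm|\phi\Big)\le T\,\mathbb E\Big\{\min\Big(1,\frac{e^{z_0}}{KT^2}\Big)\Bigm|\phi\Big\}\le\frac{4M_U(\phi)}{\pi\sqrt K}\le\frac12.$$
Since $e^{\mu/2}$ is half-Cauchy, the independent event $\{e^\mu\le r^2/(2KT^2)\}$ has probability at least $cr/T$. Hence $\Pi(\mathcal E)\ge cr/T$.

For learned $\phi$, next restrict to $\mu\le0$ and $1-\phi\le c_1/(T+L^2)$, where $c_1=c_0^2/(4\pi+6)^2$. This event has probability at least $c(T+L^2)^{-\beta}$. On it, $\phi^T\ge1/2$ and
$$z_t=\phi^t\Big(z_0+\sum_{s=1}^t\phi^{-s}\eta_s\Big).$$
By (6), $z_0\le-(4\pi+6)\sqrt{T+L^2}$ with conditional probability at least $1/4$. Independently, by Kolmogorov's inequality, all the sums with $t\le T$ are at most $4\pi\sqrt T$ with conditional probability at least $3/4$. When both occur,
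$$v_t\le-3\sqrt{T+L^2}\le-L-\log(2T)\qquad(1\le t\le T),$$
which implies $\mathcal E$. Thus $\Pi(\mathcal E)\ge c(T+L^2)^{-\beta}$ as well. ∎

### A.5 Theorem 5

Put $\delta_t=h_t-h_t^0$ and
$$\rho=(nT)^{-1/2},\qquad r=\rho T^{1-k},\qquad J=\prod_{j=0}^{k-1}\rho T^{-j}=(nT^k)^{-k/2}.$$
We will show that
$$-\log\{J\Psi_T(r)\}-C\le R_{n,T}\le-\log\{J\Pi_T(r)\}+C.\tag{9}$$
Here $r/T=(nT^{2k+1})^{-1/2}$, and $T+L^2$ is within constant factors of $T+\log^2n$. So (9) and Theorem 4 prove both assertions.

Since $\Delta^kh^0=0$, we can write
$$\delta_t=\sum_{j=0}^{k-1}\theta_j\binom{t-1}j+\delta_t^\omega,\qquad\theta_j=\Delta^j\delta_{j+1},$$
where $\delta^\omega$ is the $k$-fold cumulative sum of $(0,\dots,0,\omega_{k+1},\dots,\omega_T)$. The vector $\boldsymbol\theta$ is independent of $\boldsymbol\omega$ and has a bounded, continuous, positive density.

*Upper bound.* Let $\mathcal A$ be the event that $|\theta_j|\le\rho T^{-j}$ for all $j$ and that all partial sums of $\omega_{k+1},\dots,\omega_T$ lie in $[-r,r]$. Then $\Pi(\mathcal A)\ge cJ\Pi_T(r)$. On $\mathcal A$ we have $|\delta_t|\le(k+1)\rho$, so
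$$\mathrm{KL}(P_0\|P_{\boldsymbol h})=\frac n2\sum_{t=1}^T(e^{-\delta_t}-1+\delta_t)\le C.$$
Restricting the mixture $P_\Pi$ to $\mathcal A$ and applying Jensen's inequality gives $R_{n,T}\le C-\log\Pi(\mathcal A)$.

*Lower bound, step 1: a prior estimate.* Put $D_t=\sum_{s=1}^t\delta_s$, $D_0=0$ and $D^*=\max_{t\le T}|D_t|/(\rho T)$. We claim that
$$\Pi(D^*\le u)\le Cu^{k+1}J\Psi_T(r),\qquad u\ge1.\tag{10}$$

Fix $\boldsymbol\omega$, and suppose that both $\boldsymbol\theta$ and $\boldsymbol\theta'$ give $D^*\le u$. The polynomial
$$p(t)=\sum_{j=0}^{k-1}(\theta_j-\theta_j')\binom t{j+1}$$
has degree at most $k$ and is bounded by $2u\rho T$ on $\{0,\dots,T\}$. Lagrange interpolation at the nodes $i\lfloor T/k\rfloor$, $0\le i\le k$, gives $|p^{(j+1)}|\le Cu\rho T^{-j}$ on $[0,k]$. The $(j+1)$th forward difference of $p$ at zero is $\theta_j-\theta_j'$, so it obeys the same bound. Therefore
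$$\Pi(D^*\le u\mid\boldsymbol\omega)\le Cu^kJ.\tag{11}$$

To obtain (10), it remains to show that $D^*\le u$ confines $\boldsymbol\omega$ to a set of probability at most $Cu\Psi_T(r)$. Note that $\Delta^{k+1}D_t=\omega_t$ for $t>k$.

If $T<2k+2$, then $D^*\le u$ forces $|\omega_{k+1}|\le Cur$, and Lemma 2(a) applies.

Otherwise put $N=\lfloor T/(2k+2)\rfloor$, and let $\mathcal B$ be the backshift operator. Consider
$$(1-\mathcal B^N)^{k+1}D_t=(1+\mathcal B+\dots+\mathcal B^{N-1})^{k+1}\omega_t$$
at $t=(k+1)N$ and $t=2(k+1)N$. These two contrasts involve disjoint sets of increments. When $D^*\le u$, each is at most $2^{k+1}u\rho T$ in absolute value. For $\lfloor N/2\rfloor\le i<N$, the coefficient of $\omega_{t-i}$ is
$$\binom{i+k}k\ge\frac{(N/2)^k}{k!}.$$
Divide the contrasts by $(N/2)^k/k!$. The resulting variables $\Omega_1,\Omega_2$ satisfy the hypothesis of Lemma 2(b) with block length $\lceil N/2\rceil\ge cT$, and $D^*\le u$ forces $|\Omega_j|\le Cur$. Lemma 2(b) and (11) now give (10).

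*Lower bound, step 2: from the prior to the risk.* Define the statistics
$$X_t=\log\sum_{i=1}^ny_{t,i}^2-h_t^0-\mathbb E\log\chi_n^2.$$
Under $P_\Pi$ we have $X_t=\delta_t+\xi_t$, and under $P_0$ we have $X_t=\xi_t$. The $\xi_t$ are iid centered $\log\chi_n^2$ variables, independent of $\boldsymbol h$. Their sum is log-concave, with variance $T\psi'(n/2)\le C(\rho T)^2$. For a small constant $c_2>0$, put
$$U=\frac{c_2}{\rho T}\max_{t\le T}\Big|\sum_{s=1}^tX_s\Big|,\qquad U_0=\frac{c_2}{\rho T}\max_{t\le T}\Big|\sum_{s=1}^t\xi_s\Big|.$$
Doob's $L^2$ inequality and (F1) give
$$\mathbb Ee^{U_0}\le4\,\mathbb E\exp\Big(\frac{c_2}{\rho T}\Big|\sum_{s=1}^T\xi_s\Big|\Big)\le C.$$

Under $P_0$ we have $U=U_0$, so $\mathbb E_{P_0}U\le C$. Under $P_\Pi$ we have $U\ge c_2D^*-U_0$, with $D^*$ and $U_0$ independent. By (10),
$$\mathbb E_{P_\Pi}e^{-U}\le C\sum_{u=1}^\infty e^{-c_2(u-1)}\,\Pi(D^*\le u)\le CJ\Psi_T(r).$$
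The variational inequality for relative entropy states that
$$\mathrm{KL}(P_0\|P_\Pi)\ge-\mathbb E_{P_0}U-\log\mathbb E_{P_\Pi}e^{-U}.$$
This gives the lower bound in (9). ∎
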